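# Global Convergence of the Newton Zero-Finder for PCA and SVD with Euclidean Weight Vector Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled learning rules for principal component analysis (PCA) and singular value decomposition (SVD) approximate Newton's method for the eigen equations with a constraint on the weight vector. The advantage of this method, equal speed from all directions, has been established only near a solution. Here we show that with the Euclidean constraint the method needs no initial approximation. For every real symmetric $n\times n$ matrix $C$, the plain Newton iteration for $Cw=\lambda w$, $w^Tw=1$, without damping or renormalization, converges quadratically to an eigenpair from almost every real starting point. If $\|C\|\le1$ and the start is Gaussian, it reaches backward error $\varepsilon$ with probability $1-\delta$ in $O(n\log n+\log(1/\varepsilon\delta))$ steps, whatever the eigenvalues are. The proof combines a quantity that decreases along every Newton sequence with an exact formula for the change of volume in a Newton step. The results carry over to SVD and to generalized PCA.

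## 1 Introduction

Coupled learning rules estimate an eigenvector together with its eigenvalue, so that their speed does not depend on the scale of the data (Möller and Könies, 2004; Kaiser et al., 2010). Möller (2020) derives them from the Newton zero-finder. For PCA with Euclidean weight vector norm, the zero-point function is

$$f(w,\lambda)=\begin{pmatrix}Cw-\lambda w\\ \tfrac12(w^Tw-1)\end{pmatrix}. \tag{1}$$

The equations $f=0$ are also the Lagrange conditions for extremizing $w^TCw$ on the unit sphere (Möller, 2020, 2022). The argument for the Newton approach is a Taylor expansion at the zero point. It does not say whether the zero point is reached from a random initial weight vector, or how long this takes.

Newton's method for the eigen equations is also a classical algorithm. For its local theory and its relation to inverse iteration, see Anselone and Rall (1968), Peters and Wilkinson (1979), and Tapia et al. (2018). The global results known to us concern other iterations:

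1. Rayleigh quotient iteration converges from almost every start on symmetric matrices (Parlett and Kahan, 1969; Parlett, 1974; Batterson and Smillie, 1989). Baik et al. (2005) give a globally convergent modification of Newton's method. These methods change the Newton step.
2. Armentano et al. (2018) keep Newton's method within its local domain of convergence by following a homotopy. Banks et al. (2021) obtain rapid global convergence of the QR algorithm with specially designed shifts.
3. The scalar Newton method converges almost everywhere for polynomials whose roots are all real (Barna, 1953, and its sequels). This applies to the characteristic polynomial, but not to the system (1).

There is no general reason to expect an unmodified Newton iteration to converge. No rational one-point iteration is generally convergent for complex polynomials of degree four or more (McMullen, 1987). The Weierstrass root finder, which is Newton's method for a natural polynomial system, has attracting cycles (Reinke et al., 2023). Rayleigh quotient iteration fails on open sets of nonsymmetric matrices (Batterson and Smillie, 1990).

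In this paper we prove that the unmodified Newton iteration for (1) converges from almost every real start, for every real symmetric matrix. We also bound the number of steps uniformly over all spectra. The iteration is not a descent method: $\|f\|$ can grow by an arbitrary factor in one step, and some Newton sequences diverge to infinity.

## 2 Newton Zero-Finding Framework

Throughout, $C$ is a real symmetric $n\times n$ matrix and $z=(w,\lambda)\in\mathbb R^{n+1}$. Norms are Euclidean or spectral, and arithmetic is exact. The letter $K$ denotes absolute constants, which may change from line to line. The number $\gamma\in(0,1]$ is any lower bound on the distance between *distinct* eigenvalues of $C$. Repeated eigenvalues are allowed.

Möller (2020) studies the flow $\dot z=-J^{-1}f$, with $J^{-1}$ approximated near the principal eigenpair. We keep the exact Jacobian and take unit steps:

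$$N(z)=z-J(z)^{-1}f(z),\qquad J(z)=\begin{pmatrix}C-\lambda I&-w\\ w^T&0\end{pmatrix}. \tag{2}$$

A *Newton sequence* is an infinite sequence $z_{t+1}=N(z_t)$ along which $J$ is invertible. We write

$$\rho=\|w\|,\qquad r=\frac{\|Cw-\lambda w\|}{\|w\|}. \tag{3}$$

The residual $r$ is the backward error: $(w/\rho,\lambda)$ is an exact eigenpair of a symmetric matrix at distance $r$ from $C$.

**Theorem 1 (all starts).** *Every Newton sequence either converges quadratically to a zero point of $f$, or satisfies $\|w_t\|\to\infty$. In particular, $N$ has no periodic points other than zero points of $f$. The second alternative occurs for $C=\operatorname{diag}(-\sqrt2,0,\sqrt2)$.*

**Theorem 2 (almost all starts).** *For every real symmetric $C$, Lebesgue-almost every $z_0\in\mathbb R^{n+1}$ starts a Newton sequence that converges quadratically to a zero point of $f$.*

**Theorem 3 (number of steps).** *Let $\|C\|\le1$ and $0<\varepsilon,\delta\le1$. Let $z_0$ be a standard Gaussian vector in $\mathbb R^{n+1}$. Each of the following holds with probability at least $1-\delta$.*

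*(a) We have $r_t\le\varepsilon$ for some*
$$t\le K\Big(n\log 2n+\log\frac1{\varepsilon\delta}\Big).$$

*(b) We have $\|f(z_t)\|\le\varepsilon$ for all*
$$t\ge K\Big(n\log 2n+\log\frac1{\gamma\delta}+\log\log\frac4\varepsilon\Big).$$

The proof has five steps:

1. Find a quantity $V$ that never increases, and deduce Theorem 1.
2. Compute how a Newton step changes volume in logarithmic coordinates.
3. Show that each point has at most two predecessors, and that $V$ drops by a fixed factor along at least one of the four possible two-step histories.
4. Combine these facts into an exponential bound on the measure of slow sequences.
5. Compare this bound with the polynomial growth of the volume that slow sequences can reach.

## 3 PCA

### 3.1 The Newton Step

An orthogonal change of basis for $w$ commutes with $N$ and preserves both Lebesgue measure and the Gaussian law. We may therefore assume $C=\operatorname{diag}(\mu_1,\dots,\mu_n)$.

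Primes denote the next iterate. With $d=w'-w$ and $\beta=\lambda'-\lambda$, the Newton equations read

$$(C-\lambda I)w'=\beta w,\qquad w^Tw'=\tfrac12(\rho^2+1). \tag{4}$$

Subtracting $\beta w'$ in the first equation and expanding $\|w'-w\|^2$ with the second gives

$$(C-\lambda'I)w'=-\beta d,\qquad \rho'^2-1=\|d\|^2. \tag{5}$$

Thus $\rho\ge1$ after the first step. For $\rho\ge1$ we put $\tau=\sqrt{\rho^2-1}$. Then (5) gives $\tau'=\|d\|$ and $r'\rho'=|\beta|\tau'$.

### 3.2 A Monotone Quantity

Multiply the first equation of (4) by $w^T$. Since $C$ is symmetric,

$$|\beta|\rho^2=\big|\big((C-\lambda I)w\big)^Tw'\big|\le r\rho\rho'.$$

Hence

$$|\beta|\le \frac{r\rho'}{\rho},\qquad r'\le\frac{r\tau'}{\rho}. \tag{6}$$

For $\rho>1$ we define

$$V=\frac r\tau=\frac{\|Cw-\lambda w\|}{\|w\|\sqrt{\|w\|^2-1}}.$$

If $\rho'>1$, then

$$V'=\frac{|\beta|}{\rho'}\le\frac r\rho. \tag{7}$$

If also $\rho>1$, this becomes

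$$V'\le V\sqrt{1-\rho^{-2}}. \tag{8}$$

We need one local fact, which is proved in appendix B. It differs from the usual local theorem in that $\rho$ may be arbitrarily large.

**Lemma 4.** *Suppose a Newton sequence has $r_s\le\gamma/10$ for some $s\ge1$. Then it converges quadratically to a zero point of $f$. Moreover, $\|f(z_t)\|\le\varepsilon$ for all $t\ge s+K\big(\log(2+\tau_s)+\log\log(4/\varepsilon)\big)$.*

**Proof of Theorem 1.** If $\tau_t=0$ for some $t\ge1$, then $z_t$ is a zero point by (5). Otherwise $V_t$ is defined for all $t\ge1$. If $\rho_t$ does not tend to infinity, it is bounded along a subsequence, and (8) gives $V_t\to0$. Along that subsequence $r_t=V_t\tau_t\to0$, so Lemma 4 applies. The divergent example is in appendix C. ∎

For large $\rho$, the factor in (8) tends to one. The rest of this section shows that the resulting escape to infinity has measure zero.

### 3.3 Change of Volume

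If $\lambda$ is not an eigenvalue, then

$$\det J=\det(C-\lambda I)\; w^T(C-\lambda I)^{-1}w .$$

Let $\mathcal D$ be the open set on which $\lambda$ is not an eigenvalue, $\det J\ne0$, and $d\ne0$. Since $d=0$ forces $\rho=1$, the complement of $\mathcal D$ is a null set. On $\mathcal D$ we have $\beta\ne0$ and

$$w_j'=\frac{\beta w_j}{\mu_j-\lambda}. \tag{9}$$

By (5), $N$ maps $\mathcal D$ into $\Omega=\{z:\rho>1,\ r>0\}$. Appendix A shows that on $\mathcal D$

$$|\det DN|=\frac{2(\rho'^2-1)}{\rho^2+1}\prod_{j=1}^n\frac{|\beta|}{|\mu_j-\lambda|}. \tag{10}$$

So $N$ is a local diffeomorphism on $\mathcal D$, and preimages of null sets are null. Consequently almost every $z_0$ starts a Newton sequence that stays in $\mathcal D$ and has no vanishing coordinate $w_j$. We discard all other starts.

By (9), the product in (10) equals $\prod_j|w_j'/w_j|$. We therefore introduce the measures

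$$d\nu_0=\frac{dw\,d\lambda}{(\rho^2+1)\prod_j|w_j|}\ \text{ on }\mathbb R^{n+1},\qquad d\nu=\frac{dw\,d\lambda}{(\rho^2-1)\prod_j|w_j|}\ \text{ on }\Omega.$$

Equation (10) says that $N$ has constant Jacobian $2$ from $\nu_0$ to $\nu$. For measurable $g\ge0$, a change of variables gives

$$\int_{\mathcal D}g\,d\nu_0=\int_\Omega\ \frac12\sum_{\tilde z\in\mathcal D:\ N(\tilde z)=z}g(\tilde z)\ d\nu(z). \tag{11}$$

On $\Omega$, the two measures are related by

$$d\nu=q\,d\nu_0,\qquad q=\frac{\rho^2+1}{\rho^2-1}\le(1-\rho^{-2})^{-2}. \tag{12}$$

### 3.4 Predecessors

Fix $z\in\Omega$, and put

$$B=\rho V,\qquad y_j=\frac{\mu_j-\lambda}{B}.$$

By (7), a step that ends at $z$ has $\beta=\pm B$. By (5), it starts at the corresponding point $z_\pm$ given by

$$(w_\pm)_j=(1\pm y_j)w_j,\qquad \lambda_\pm=\lambda\mp B. \tag{13}$$

So there are at most two predecessors. Their number exactly offsets the factor $\frac12$ in (11), and volume expansion alone gives no decay. The decay will come from $V$. Define

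$$\mathcal Pg(z)=\frac12\sum_{\tilde z\in\mathcal D\cap\Omega:\ N(\tilde z)=z}g(\tilde z),\qquad \psi=V^{-3/2}.$$

**Lemma 5.** *On $\Omega$ we have $\mathcal P\psi\le\psi$ and $\mathcal P^2\psi\le0.993\,\psi$. Hence $\mathcal P^t\psi\le2\,(0.9965)^t\,\psi$ for all $t\ge0$.*

**Proof.** By (8), every predecessor in $\mathcal D\cap\Omega$ has $\psi(\tilde z)\le\psi(z)$. This gives the first inequality.

Call $z$ *flat* if it has two predecessors in $\mathcal D\cap\Omega$ and both satisfy $V(z_\pm)^2\le\frac{26}{25}V(z)^2$. At a point that is not flat,

$$\mathcal P\psi\le\tfrac12\big(1+(25/26)^{3/4}\big)\psi\le0.986\,\psi. \tag{14}$$

We show that every flat point has a predecessor that is not flat.

Let $\langle\cdot\rangle$ and $\operatorname{sd}$ denote the mean and standard deviation over $j$ with weights $w_j^2/\rho^2$. With $h=\rho^{-2}$, we have $\langle y^2\rangle=r^2/B^2=1-h$. Put

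$$\alpha_\pm=\langle(1\pm y)^2\rangle=2-h\pm2\langle y\rangle,\qquad\text{so that}\quad \alpha_++\alpha_-\le4.$$

From (13) we get $\rho_\pm^2=\rho^2\alpha_\pm$ and $r_\pm^2=B^2\langle(1\pm y)^4\rangle/\alpha_\pm$. Therefore

$$\frac{V(z_\pm)^2}{V(z)^2}=\frac{\langle(1\pm y)^4\rangle}{\alpha_\pm^2}\cdot\frac{\alpha_\pm}{\alpha_\pm-h}.$$

Both factors are at least one. If $z$ is flat, each is at most $26/25$, which means

$$\operatorname{sd}\big((1\pm y)^2\big)\le\frac{\alpha_\pm}5,\qquad h\le\frac{\alpha_\pm}{26}. \tag{15}$$

Since $4y=(1+y)^2-(1-y)^2$, every flat point satisfies

$$\operatorname{sd}(y)\le\tfrac15. \tag{16}$$

Now let $z$ be flat. Choose the sign for which $\alpha=\alpha_\pm\le2$, and put $b=1\pm y$ and $\tilde z=z_\pm$. Then $\langle b^2\rangle=\alpha$ and

$$0<\langle b\rangle=\frac{\alpha+h}2\le\frac{27}{52}\alpha .$$

By (15) and the Cauchy–Schwarz inequality,

$$|\langle b^3\rangle|\le\alpha\langle b\rangle+|\langle b(b^2-\alpha)\rangle|\le\Big(\frac{27\sqrt2}{52}+\frac15\Big)\alpha^{3/2}\le0.94\,\alpha^{3/2}.$$

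At $\tilde z$, the weights are $b_j^2w_j^2/(\alpha\rho^2)$, and the variable $\tilde y$ is a constant multiple of $b$. With means taken in these weights,

$$\frac{(\text{mean of }\tilde y)^2}{\text{mean of }\tilde y^2}=\frac{\langle b^3\rangle^2}{\alpha\langle b^4\rangle}\le0.94^2,\qquad \text{mean of }\tilde y^2=1-\frac h\alpha\ge\frac{25}{26}.$$

Here we used $\langle b^4\rangle\ge\alpha^2$. The variance of $\tilde y$ is thus at least $\frac{25}{26}(1-0.94^2)>\frac1{25}$. By (16), $\tilde z$ is not flat.

If $z$ is not flat, then $\mathcal P^2\psi(z)\le\mathcal P\psi(z)\le0.986\,\psi(z)$. If $z$ is flat, we apply (14) at $\tilde z$ and obtain $\mathcal P^2\psi(z)\le\frac12(1+0.986)\psi(z)$. The last claim follows from $\sqrt{0.993}<0.9965$. ∎

### 3.5 Measure of Slow Sequences

Put $\theta=0.997$.

**Lemma 6.** *Let $\Lambda\ge1$, $0<\varepsilon\le1$, and $t\ge1$, and let $E\subset\Omega$ be measurable. Let $S$ be the set of starts whose Newton sequences satisfy*

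$$V_1\le\Lambda,\qquad r_s>\varepsilon\ \text{ for }1\le s<t,\qquad z_t\in E.$$

*Then*

$$\nu_0(S)\le K\Lambda^{11/2}\varepsilon^{-4}\,\theta^t\int_E\psi\,d\nu .$$

**Proof.** We first bound the product of the factors $q$ along such a sequence. Suppose some index in $\{1,\dots,t-1\}$ has $\rho<100$, and let $s$ be the last one. By (8) and $\tau_s=r_s/V_s$,

$$\prod_{i=1}^{s}(1-\rho_i^{-2})^{-1}\le\frac{V_1^2}{V_s^2}\cdot\frac{\rho_s^2}{\tau_s^2}=\frac{V_1^2\rho_s^2}{r_s^2}\le\Big(\frac{100\Lambda}\varepsilon\Big)^2 .$$

At all later indices, or at all indices if no such $s$ exists, we have $q\le(1-10^{-4})^{-2}<1.00021$. In either case, (12) gives

$$q(z_1)\cdots q(z_{t-1})\le(100\Lambda/\varepsilon)^4\,(1.00021)^{t-1}. \tag{17}$$

Let $S_1$ be the set of points $z_1\in\Omega$ whose forward sequences have the three stated properties. Equation (11) gives $\nu_0(S)\le\nu(S_1)$, because there are at most two predecessors. Applying (12) and (11) another $t-1$ times yields

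$$\nu(S_1)=\int_E2^{-(t-1)}\sum_{z_1\in S_1:\ N^{t-1}(z_1)=z}q(z_1)\cdots q(z_{t-1})\ d\nu(z).$$

Insert (17) and the inequality $1\le\Lambda^{3/2}\psi(z_1)$. The integrand is then at most

$$(100\Lambda/\varepsilon)^4\,\Lambda^{3/2}\,(1.00021)^{t-1}\,\mathcal P^{t-1}\psi(z).$$

Lemma 5 finishes the proof, since $1.00021\cdot0.9965<\theta$. ∎

The measure $\psi\,d\nu$ has infinite total mass. We next bound its mass on the region that slow sequences can reach. Let

$$\ell(w)=\log\frac{\max_j|w_j|}{\min_j|w_j|},\qquad D(\lambda)=\min_j|\mu_j-\lambda|.$$

For $M\ge1$ and $0<\eta\le1$, define

$$E_M=\{z\in\Omega:\ \ell(w)\le M,\ r>\varepsilon\},$$

$$F_{M,\eta}=\{z\in E_M:\ D(\lambda)<\eta\ \text{ or }\ \tau>\eta^{-2}\}.$$

**Lemma 7.** *For $0<\varepsilon\le1$,*

$$\int_{E_M}\psi\,d\nu\le18\,(4M)^n\varepsilon^{-1/2},\qquad \int_{F_{M,\eta}}\psi\,d\nu\le18\,n\eta\,(4M)^n\varepsilon^{-3/2}.$$

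**Proof.** Write $w=\rho x$ with $\|x\|=1$. Then

$$\frac{dw}{\prod_j|w_j|}=\frac{d\rho}{\rho}\,d\omega(x),$$

where in each orthant $\omega$ is Lebesgue measure in the coordinates $\log|x_j/x_n|$, $j<n$. In particular, $\omega\{\ell\le M\}\le2^n(2M)^{n-1}\le(4M)^n$.

Since $d\rho/\rho=\tau\,d\tau/(1+\tau^2)$,

$$\psi\,d\nu=\frac{\tau^{1/2}\,d\tau}{1+\tau^2}\ r^{-3/2}\,d\lambda\ d\omega(x),$$

and $r$ does not depend on $\tau$. The $\tau$-integral over $(0,\infty)$ is $\pi/\sqrt2<3$. Over $(\eta^{-2},\infty)$ it is at most $2\eta$.

For fixed $x$ we have $r\ge|\lambda-x^TCx|$. So the $\lambda$-integral over $\{r>\varepsilon\}$ is at most

$$\int_{\mathbb R}\max(\varepsilon,|s|)^{-3/2}\,ds=6\varepsilon^{-1/2}.$$

Over $\{r>\varepsilon,\ D<\eta\}$ it is at most $2n\eta\,\varepsilon^{-3/2}$. Both bounds follow by multiplying these estimates. ∎

The exponent $3/2$ in $\psi$ was chosen for this lemma. The $\tau$-integral needs an exponent below $2$, and the $\lambda$-integral needs one above $1$.

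### 3.6 Random Start

**Proof of Theorem 3.** Let $\varphi$ be the standard normal density. The Gaussian law of $z_0$ has the following density with respect to $\nu_0$:

$$\varphi(\lambda)(1+\rho^2)\prod_j|w_j|\varphi(w_j)\le\prod_j(1+w_j^2)|w_j|\varphi(w_j)\le1.$$

The last inequality holds because each factor is below $0.64$. So Lemma 6 bounds probabilities.

Fix an integer $k\ge\max(n,2)$, and put

$$\eta=\theta^k,\qquad L=\eta^{-1/20},\qquad M=k^2,\qquad T=\inf\{t\ge1:r_t\le\varepsilon\}.$$

Call the start *good* if

$$L^{-1}\le|(w_0)_j|\le L\ \text{ for all }j,\qquad |\lambda_0|\le L,\qquad D(\lambda_0)\ge L^{-1}.$$

The bound $\varphi\le0.4$ and Markov's inequality show that the start fails to be good with probability at most $4n/L$. For a good start, (7) gives $V_1\le r_0/\rho_0\le2L^2$.

Consider the following three events:

1. The start is not good.
2. The start is good, and $z_t\in F_{M,\eta}$ for some $1\le t\le k$ with $t<T$.
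3. The start is good, $T>k$, and $z_k\in E_M$.

We apply Lemma 6 with $\Lambda=2L^2$, together with Lemma 7. For the second event we sum the geometric series over $t$. For the third we use $\theta^k=\eta$. The union of the three events has probability at most

$$\frac{4n}L+KL^{11}\,n\eta\,(4k^2)^n\varepsilon^{-11/2}\ \le\ Kn\,(2k)^{2n}\,\varepsilon^{-6}\,\theta^{k/20}. \tag{18}$$

Suppose that none of the three events occurs. The spectrum has diameter at most $2$, so (9) gives

$$\ell(w')\le\ell(w)+\log\big(1+2/D(\lambda)\big).$$

We claim that $D(\lambda_t)\ge\eta$ for all $t\le k$ with $t<T$. This holds for $t=0$. Let $1\le t\le k$ and $t<T$, and assume the claim at all earlier times. Then

$$\ell(w_t)\le2\log L+k\log(1+2/\eta)\le k^2,$$

so $z_t\in E_M$. Since event 2 does not occur, $D(\lambda_t)\ge\eta$ and $\tau_t\le\eta^{-2}$. This proves the claim.

If $T>k$, the same argument gives $z_k\in E_M$, which is event 3. Hence $T\le k$.

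We also obtain a bound on the norm at time $T$. By (4) and (7), $1/V_T=\|(C-\lambda_{T-1}I)^{-1}w_{T-1}\|$. Therefore

$$\tau_T=\frac{r_T}{V_T}\le\frac{\rho_{T-1}}{D(\lambda_{T-1})}\le\max\big(2\eta^{-3},\sqrt n\,L^2\big),\qquad\text{so}\quad\log(2+\tau_T)\le Kk. \tag{19}$$

It remains to choose $k$. Put $c=\frac1{20}\log(1/\theta)$. The inequality $\log x\le x$ with $x=ck/(4n)$ gives

$$2n\log2k\le2n\log(8n/c)+ck/2.$$

So (18) is at most $\delta$ for some $k\le K\big(n\log2n+\log(1/\varepsilon\delta)\big)$. This proves (a).

For (b), apply the argument with $\gamma/10$ in place of $\varepsilon$, and then use (19) in Lemma 4. ∎

**Proof of Theorem 2.** Scaling $C$ and $\lambda$ by a common positive factor commutes with $N$, so we may assume $\|C\|\le1$. Take $\varepsilon=\gamma/10$ in (18) and let $k\to\infty$. Then $T$ is finite almost surely, and Lemma 4 applies. The Gaussian law and Lebesgue measure have the same null sets. ∎

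## 4 SVD and Generalized PCA

Newton's method is unchanged by invertible linear transformations of the unknowns and of the equations. This gives two further cases.

### 4.1 SVD with Euclidean Weight Vector Norm

For a real rectangular matrix $A$, consider

$$f(u,v,\sigma)=\begin{pmatrix}Av-\sigma u\\ A^Tu-\sigma v\\ \frac12(u^Tu+v^Tv)-1\end{pmatrix}. \tag{20}$$

Up to constant factors in the equations, this is (1) with

$$w=\frac1{\sqrt2}\begin{pmatrix}u\\v\end{pmatrix},\qquad \lambda=\sigma,\qquad C=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

So Newton's method for (20) converges quadratically from almost every start, for every $A$. Theorem 3 holds in the variables $(w,\lambda)$. A limit with $\sigma\ne0$ is a singular triple up to sign, with $\|u\|=\|v\|=1$, because $\sigma u^Tu=u^TAv=\sigma v^Tv$.

Möller (2020) constrains only $u$. That system has the same zero points with $\sigma\neq0$, but its Newton iteration is different and is not covered here.

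### 4.2 Generalized PCA

Let $R_y$ be real symmetric and $R_x$ real symmetric positive definite. Consider the equations $R_yw=\lambda R_xw$ and $w^TR_xw=1$. In the variable $R_x^{1/2}w$, they are equivalent to (1) with $C=R_x^{-1/2}R_yR_x^{-1/2}$. Newton's method again converges quadratically from almost every start.

## 5 Discussion

### 5.1 Newton Zero-Finding Framework

Theorem 3(a) is a global counterpart of the equal-speed property that motivates coupled learning rules. Its bound does not contain the eigenvalues. For fixed $n$ and $\varepsilon$, the probability (18) of a long delay decays at an exponential rate that is the same for all matrices.

Several ingredients have antecedents. The Cauchy–Schwarz step in (6) is the one behind the monotone residual of Rayleigh quotient iteration (Parlett and Kahan, 1969). Here the residual is not monotone, and it has to be divided by $\sqrt{\|w\|^2-1}$. The balance between two inverse branches and a Jacobian of two is familiar from Boole's transformation, which is Newton's method for $x^2+1$. Rational maps that rescale a logarithmic volume form are studied in complex dynamics (Diller and Lin, 2016). As $\rho\to\infty$, our iteration approaches the Newton–Lagrange iteration for a homogeneous quadratic problem, whose local behavior was analyzed by Izmailov and Uskov (2015).

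### 5.2 Limitations

The theorems concern the exact Newton iteration, which solves a linear system in each step. They do not analyze the approximated online rules. They also do not say that the limit is the principal eigenpair, since every simple eigenpair attracts. We make no claim of a faster eigensolver.

Theorem 2 refers to Lebesgue measure on $\mathbb R^{n+1}$. Starts with exactly $\|w_0\|=1$, or with $\lambda_0$ equal to the Rayleigh quotient, form null sets. For them we prove only Theorem 1.

The constants are not optimized. We do not know whether the term $n\log n$, which comes from Lemma 7, can be replaced by a power of $\log n$. We also leave open the constant-sum constraint with real starts, for which the second identity in (5) is not available.

## 6 Conclusion

With the Euclidean constraint, the Newton zero-finder for the symmetric eigenproblem converges from almost every start, without any safeguard. Its only way to fail along an infinite sequence is escape to infinity, and this happens on a null set. From a Gaussian start, it reaches a given backward error within a number of steps that is bounded independently of the spectrum.

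## A Derivative of the Newton Map

Differentiate the identity $J(z)(N(z)-z)=-f(z)$ in a direction $(\xi,\zeta)\in\mathbb R^n\times\mathbb R$. The terms containing $J(z)(\xi,\zeta)$ cancel, and we obtain

$$J\,DN\begin{pmatrix}\xi\\\zeta\end{pmatrix}=-\begin{pmatrix}-\zeta I&-\xi\\\xi^T&0\end{pmatrix}\begin{pmatrix}d\\\beta\end{pmatrix}=\begin{pmatrix}\beta I&d\\-d^T&0\end{pmatrix}\begin{pmatrix}\xi\\\zeta\end{pmatrix}.$$

The last matrix has determinant $\beta^{n-1}\|d\|^2=\beta^{n-1}(\rho'^2-1)$. By (4),

$$w^T(C-\lambda I)^{-1}w=\frac{\rho^2+1}{2\beta},\qquad\text{so}\qquad \det J=\frac{\rho^2+1}{2\beta}\prod_j(\mu_j-\lambda).$$

Dividing the two determinants gives (10).

## B Stability Analysis Near an Eigenpair

We prove Lemma 4. Consider a step with $\rho\ge1$ and $\kappa=r/\gamma\le1/10$.

Some eigenvalue $\mu$ lies within $r$ of $\lambda$. All eigenvalues different from $\mu$ lie at distance at least $0.9\gamma$ from $\lambda$. Let $\chi$ be the angle between $w$ and its projection $w_\mu$ onto the eigenspace of $\mu$. Then $\sin\chi\le\kappa/0.9$.

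If $\lambda\ne\mu$, the map $(C-\lambda I)^{-1}$ multiplies $w_\mu$ by a scalar whose modulus exceeds that of its other eigenvalues. So the line through $w'$ makes an angle at most $\chi$ with $w_\mu$. If $\lambda=\mu$, then (4) forces $\beta=0$, and invertibility of $J$ forces $\mu$ to be simple. In that case $w'$ is parallel to $w_\mu$.

The angle $\phi$ between $w$ and $w'$ is acute by (4). Hence $\phi\le2\chi$, which gives $\sin\phi\le2\kappa/0.9\le2/9$ and $\tan\phi\le2.3\kappa$.

By (4), the component of $w'$ along $w$ is $aw$, with $a=\frac12(1+\rho^{-2})\le1$. The orthogonal component has length $a\rho\tan\phi$. Since $\tau'=\|w'-w\|$, and by (6),

$$\tau'\le\frac{\tau^2}{2\rho}+2.3\rho\kappa,\qquad \kappa'\le\kappa\Big(\frac{\tau^2}{2\rho^2}+2.3\kappa\Big). \tag{21}$$

Using $\tau\le\rho\le1+\tau$, we obtain

$$\kappa'\le0.73\kappa,\qquad \tau'\le0.73\tau+2.3\kappa.$$

So the hypothesis $\kappa\le1/10$ persists, and $\tau+100\kappa$ shrinks by a factor of at most $0.76$ in each step. It is below $1/48$ after at most $K\log(2+\tau_s)$ steps.

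From then on $\rho^2\le2$, and $\Delta=\tau^2+\kappa$ is at most $1/48$. By (21),

$$\Delta'\le\tfrac12\tau^4+21.2\kappa^2+\tfrac12\tau^2\kappa+2.3\kappa^2\le24\Delta^2.$$

After $i$ further steps, $24\Delta\le2^{-2^i}$. Since $\|f\|\le\rho r+\tau^2/2\le2\Delta$, the step count in Lemma 4 follows.

Finally, $\|d\|=\tau'\le5\Delta$, and $|\beta|\le r\rho'/\rho\le2\Delta$ by (6). So the sequence converges to a zero point of $f$, and its distance from the limit is at most $K\cdot2^{-2^i}$. This is the sense in which the convergence is quadratic. ∎

## C Example of a Divergent Newton Sequence

Use the coordinates $p_j=w_j^2/\rho^2$, $\lambda$, and $h=\rho^{-2}$, and put $G_i=\sum_jp_j(\mu_j-\lambda)^{-i}$. The Newton step becomes

$$\beta=\frac{1+h}{2G_1},\qquad \lambda'=\lambda+\beta,\qquad p_j'=\frac{p_j}{(\mu_j-\lambda)^2G_2},\qquad h'=\frac h{\beta^2G_2}.$$

These formulas extend smoothly across $h=0$. Take $C=\operatorname{diag}(-\sqrt2,0,\sqrt2)$ and the point

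$$p=\frac{\big(3(\sqrt2+1),\ 2\sqrt2,\ 3(\sqrt2-1)\big)}{8\sqrt2},\qquad\lambda=1,\qquad h=0.$$

Here $G_1=-1/4$, $G_2=1$, and $\beta=-2$. The step reverses the order of the entries of $p$ and changes $\lambda$ to $-1$. By symmetry, the next step returns to the initial point. The second iterate therefore fixes this point and preserves $\{h=0\}$. Its multiplier transverse to $\{h=0\}$ is $1/16$.

We use the stable manifold theorem in the following form (Hirsch et al., 1977, chapter 5). At a fixed point of a $C^1$ map, there is a local $C^1$ manifold whose points stay close to the fixed point and converge to it. This manifold is tangent to the sum of the generalized eigenspaces of the derivative for eigenvalues of modulus below one.

Because of the multiplier $1/16$, this subspace is not contained in $\{h=0\}$. The manifold therefore contains points with $h>0$. Each such point gives a Newton sequence along which $\lambda_t$ approaches the two-cycle $\pm1$ and $h_t\to0$, that is, $\|w_t\|\to\infty$.
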